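# How Much Memory Does It Take to Find a Group Chat?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group chat meets periodically under a hashtag that may also carry far more unrelated traffic. We study how much memory is needed to find such a chat in a stream. Time is divided into $mP$ steps, the unknown period lies between $P$ and $2P$, and the chat uses one of $n\le m$ hashtags. Tweet counts are independent, with one fixed law during meetings and another outside them, and the likelihood ratio of the two laws is bounded.

For $n\log^3P\le m\le P^{1/100}$, we prove that $P\sqrt{n/m}$ bits are necessary and sufficient, up to powers of $\log P$. The lower bound is unconditional and holds for any constant number of passes. It follows from a general theorem that also gives a tight law $P/m^{1/k}$, up to logarithms, for rotating schedules with $k$ unknown parameters, again for $m$ up to a small power of $P$. For one hashtag and one pass, we prove a weaker bound for all $m=o(P)$. It shows that the memory needed for detection falls from at least $P^{1/3-o(1)}$ bits to $O(\log P)$ bits when $m$ reaches order $P$.

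**Keywords:** Groups, Periodic time series, Streaming algorithms, Memory lower bounds

## 1. INTRODUCTION

Many online groups have no membership list and no public announcement. They can be recognized because they keep meeting at the same time. Cook, Kenthapadi and Mishra [6] used this fact to discover about 1,400 group chats in petabytes of Twitter data. Their method folds each hashtag's timeline at an estimated period and asks whether a sizable share of the tweets falls in one short window. They also describe how to maintain the period estimate as new tweets arrive, by storing a Fourier coefficient for each candidate frequency.

Among the limitations they report is the ambiguous hashtag, where a chat is mixed with unrelated uses of the same name. In the extreme case, a meeting is only slightly busier than any other time, and the chat produces a vanishing share of the traffic. Such a chat is still statistically visible: logarithmically many meetings identify it if the timeline is stored. The difficulty is that a monitor must decide what to discard before it knows when the group meets.

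In this paper, we ask how much any monitor must remember. Suppose the period is about $P$ time steps and the stream lasts about $m$ periods. If the period is known, this is the hide-and-seek problem, which requires memory of order $P/m$ [20]. We are not aware of a stronger earlier bound for an unknown period. Moreover, no argument that only counts the bits passed from one period to the next can do much better (Note 1). A stronger bound must use the fact that the monitor forgets.

**Contributions:** We work with independent counts and a fixed signal of bounded likelihood ratio (§3). We first give a simple one-pass algorithm that finds a chat among $n$ hashtags with $O(P\sqrt{n/m}\log^2P)$ bits, for $n\log^3P\le m\le P$.

Our main result is that this is optimal up to logarithms when $m\le P^{1/100}$, even for algorithms with unlimited computing time and a constant number of passes. In this range, halving the memory costs about four times as many meetings.

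The lower bound uses very little about periodicity. It holds for any random schedule that is unlikely to contain any given set of at most $k$ time slots, and periodic schedules are the case $k=2$. For meeting times that rotate according to a polynomial with $k$ unknown coefficients, it gives the law $P/m^{1/k}$, tight up to logarithms for $\log^2P\le m\le P^{1/(16k^2)}$.

Finally, some upper limit on $m$ is necessary, since a single counter detects the chat once $m$ is a large multiple of $P$. For one hashtag and one pass, we prove a lower bound of order $P/(m^{2/3}\log P)$ for all $m=o(P)$. So the memory requirement stays polynomial until just before counting succeeds.

## 2. RELATED WORK

**Determining periodicity:** Searching over periods and phases by folding is classical [21]. Meinshausen, Bickel and Rice [15] study its power under a budget on running time. Streaming algorithms and lower bounds are known for strings that repeat exactly or with few mismatches [9, 10]. In our setting almost all of the string is noise, and only a thin arithmetic progression carries signal.

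**Detection with bounded memory:** Information-theoretic methods give tradeoffs between memory and sample size for a planted coordinate, a planted correlation and other planted structures [3, 7, 12, 20]. There the signal occupies the same coordinates in every affected sample, whereas ours moves. Superlinear tradeoffs are known for learning parities [19] and for some cryptographic constructions [8, 13]. In those problems a long secret is observed through independent random queries. Our secret has $O(\log P)$ bits, far less than the memory, and the observations come in a fixed order.

**Techniques:** The main proof borrows several ideas. We cut off a product when it first reaches a fixed degree, as Forbes and Kelley [11] do for branching programs. We replace a conditional law by its coordinate means, as in the theory of nonlinear large deviations [1, 5], after revealing a few random coordinates, as in pinning arguments [16]. Lemma A.2 is a version of the width bounds for arithmetic progressions in [2, 4], and we prove it by Maurey's sampling method. The passage from blocks to a whole stream in Appendix B is a standard Hellinger distance argument (compare [14]).

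## 3. PRELIMINARIES

The stream consists of $m$ *frames* of $N$ *slots* each. With $n$ hashtags, a frame lasts $P$ time steps and a slot is a pair (hashtag, time step), so $N=nP$. Each slot holds a tweet count.

**DEFINITION 3.1.** *Fix distinct distributions $\nu_0,\nu_1$ on the nonnegative integers. A* schedule *$\ell$ is a set of slots, at most one in each frame. Under the* background *law, all counts are independent with law $\nu_0$. Under schedule $\ell$, they are independent with law $\nu_1$ on $\ell$ and $\nu_0$ elsewhere. The signal is* $b$-bounded *if $\nu_1\le b\nu_0$.*

For example, a slot might be active with probability $1/2$ in general and with probability $1$ during a meeting. This signal is 2-bounded.

A *periodic* schedule has a hashtag, an integer period $\tau\in[P,2P)$ and a phase $a\in[0,\tau)$. It consists of that hashtag's slots at the times congruent to $a$ modulo $\tau$.

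A *$k$-parameter rotating* schedule, for $n=1$ and $P$ prime, meets in frame $j$ at position $f(j)\bmod P$. Here $f$ is a polynomial of degree less than $k$ over $\mathbb F_P$.

An algorithm *detects* a family of schedules if it accepts with probability at least $2/3$ under each of them and at most $1/3$ under the background. It *finds* the family if, under each schedule, it outputs that schedule's parameters with probability at least $2/3$.

A $p$-pass algorithm with $S\ge1$ bits reads the frames in order $p$ times. In the lower bounds we charge only for the state carried between frames. The clock, a random string and all computation are free. The output is a function of the final state and the random string.

**DEFINITION 3.2.** *A random schedule is* $(k,\mu)$-spread *if, for each $r\le k$, it contains any $r$ given distinct slots with probability at most $\mu^r$.*

### 3.1 Notation

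The *advantage* of an algorithm against a random schedule $\ell$ is the total variation distance between the laws of its final state under $\ell$ and under the background, averaged over $\ell$ and the random string. Detection requires advantage at least $1/3$. Finding requires advantage at least $2/3-o(1)$ if each parameter value has probability $o(1)$.

Let $X$ be the stream and $X_j$ its $j$-th frame. Let $\ell_j$ be the meeting slot in frame $j$. For a vector $z$ indexed by slots, we set $z(\ell_j)=0$ if frame $j$ has no meeting.

Let $g$ be the vector whose entry at a slot with count $x$ is $\nu_1(x)/\nu_0(x)-1$, and put $G_j=g(\ell_j)$. The likelihood ratio of schedule $\ell$ is then $\prod_j(1+G_j)$. For a $b$-bounded signal, the entries of $g$ lie in $[-1,b-1]$. Under the background they are independent with mean zero.

In all expectations, $X$ has the background law and is independent of $\ell$. We write $e_r$ for the $r$-th elementary symmetric polynomial. Asymptotic statements are for $P\to\infty$ with $\nu_0$, $\nu_1$ and $k$ fixed.

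## 4. FINDING GROUP CHATS IN SMALL MEMORY

Keeping one counter per candidate tests about $S$ schedules at a time. We can do better because schedules with nearby periods and phases stay close for several meetings. A few stored intervals of length about $W$ therefore suffice to test about $W^2$ schedules.

Choose a set of counts with probability $q_0$ under $\nu_0$ and $q_1>q_0$ under $\nu_1$. Call a slot *marked* if its count lies in this set. Put
$$K=2\lceil16\ln P/(q_1-q_0)^2\rceil,\qquad W=\lceil10P\sqrt{n/m}\,\rceil .$$

---
**Algorithm 1** FINDBURIEDCHAT

**Input:** The stream of counts.
**Output:** A periodic schedule, or 'none'.

1. Cut the offsets $[0,2P)$ into intervals of length $KW$, and the periods $[P,2P)$ into intervals of length $W$. The last intervals may be shorter.
2. **For** each consecutive round of $2KP$ time steps **do** steps 3 to 5, measuring time from the start of the round.
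3. Choose a hashtag, an offset interval and a period interval uniformly at random. The *candidates* are the pairs $(a,\tau)$ in these intervals with $a<\tau$.
4. For each $0\le i<K$, store which slots are marked in an interval of length $2KW$ that contains $a+i\tau$ for every candidate.
5. If some candidate has at least $K(q_0+3q_1)/4$ marked slots among its $K$ meetings, output its schedule and stop.
6. Output 'none'.
---

## 5. THEORETICAL ANALYSIS

We first show that Algorithm 1 succeeds (§5.1). We then show that its memory is nearly optimal for $m\le P^{1/100}$ (§5.2), and finally we consider longer streams (§5.3).

### 5.1 Algorithm 1 finds group chats

**THEOREM 5.1.** *For large $P$ and $n\log^3P\le m\le P$, Algorithm 1 detects and finds periodic schedules in one pass with $O(P\sqrt{n/m}\,\log^2P)$ bits.*

**PROOF.** The algorithm stores $2K^2W+O(\log P)$ bits. Since $KW\le P$, each round has the true schedule among its candidates with probability at least $KW^2/(6nP^2)$. There are at least $m/(4K)$ independent rounds, so all of them miss with probability at most $e^{-4}$.

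If two consecutive meetings of a candidate are true meetings, then the true period divides the candidate's period. Both lie in $[P,2P)$, so the candidate is the true schedule. Hence a wrong candidate contains at most $K/2$ true meetings.

By Hoeffding's inequality, each test in step 5 errs with probability at most $\exp(-K(q_1-q_0)^2/8)\le P^{-4}$, under a schedule or under the background. There are at most $2P^3$ tests. □

### 5.2 Less memory does not suffice

**THEOREM 5.2.** *Let $k\ge2$ and $N\ge3$. Suppose the signal is $b$-bounded and the schedule is $(k,\mu)$-spread, with $\kappa:=N\mu\ge1$. Consider a $p$-pass algorithm with $S$ bits, and any $\rho$ with $2\mu pS\le\rho\le1$. Its advantage is at most*
$$C\left(m\rho^k+\sqrt{\rho+\Delta}\right),\qquad\text{where }\ \Delta=\frac{(m\kappa)^{2k+2}\sqrt{\ln N}}{\rho\,N^{1/(4k)}}$$
*and $C=(2b)^{O_k(1)}$.*

We defer the proof to Appendix A and give two consequences.

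**THEOREM 5.3.** *Fix a bounded signal. There is $c>0$ such that, for large $P$ and $n\le m\le P^{1/100}$, every $p$-pass algorithm that detects or finds periodic schedules satisfies*
$$pS\ge cP\sqrt{\frac{n}{m\ln P}}.$$
*If instead $\nu_0$ and $\nu_1$ are Poisson laws with positive means, then for each $\epsilon>0$ the same holds with $m^{-\epsilon}$ in place of $c$, once $m$ is large.*

**PROOF.** Choose the hashtag uniformly, $\tau$ uniformly among the $\Omega(P/\ln P)$ primes in $[P,2P)$, and the phase uniformly. A given slot is a meeting with probability at most $1/(nP)$.

Two slots of one hashtag are less than $P^2$ apart, so at most one of these primes divides their distance. Both are therefore meetings with probability $O(\ln P/(nP^2))$. So the schedule is $(2,\mu)$-spread with
$$\mu=C_1\sqrt{\ln P/n}\,/P \tag{1}$$
for an absolute constant $C_1\ge1$.

Take $\rho=c'm^{-1/2}$. Then $\Delta=O(m^{9.5}P^{-1/8}\ln^4P)=o(1)$. If $c'$ is small enough and $2\mu pS\le\rho$, Theorem 5.2 bounds the advantage by $1/4$. This proves the first claim.

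In the Poisson case, the likelihood ratio has all moments. For any $\epsilon'>0$, it exceeds $m^{\epsilon'}$ with $\nu_1$-probability $o(1/m)$. Conditioning $\nu_1$ on the complementary event changes the advantage by $o(1)$ and makes the signal $2m^{\epsilon'}$-bounded.

We may assume $\epsilon\le1$. Take $\rho=m^{-(1+\epsilon)/2}$, so that $m\rho^2=m^{-\epsilon}$ and $\Delta\le m^{-2}$. Since $C=O(m^{O(\epsilon')})$, the advantage is $o(1)$ whenever $2\mu pS\le\rho$ and $\epsilon'$ is small enough. □

**THEOREM 5.4.** *Fix a bounded signal and $k\ge2$. Let $P$ be a large prime and $\log^2P\le m\le P^{1/(16k^2)}$. Detecting or finding $k$-parameter rotating schedules in $p$ passes requires $pS=\Omega(P/m^{1/k})$. One pass with $O(P\log^{k+1}P/m^{1/k})$ bits suffices.*

**PROOF.** A uniformly random polynomial gives a $(k,1/P)$-spread schedule. Apply Theorem 5.2 with $\rho=c'm^{-1/k}$ for small $c'$. Here $\Delta=O(m^{2k+3}P^{-1/(4k)}\sqrt{\ln P})=o(1)$, because $2k+3<4k$.

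For the upper bound, use rounds of $K=O(\log P)$ frames. Within a round, write the meeting position in frame $i<K$ as $\sum_{r<k}a_ri^r$. Guess each $a_r$ to lie in a uniformly random cyclic interval of length $W=\lceil10P(K/m)^{1/k}\rceil$. A guess is right with probability $(W/P)^k$, so some round succeeds with probability at least $0.9$.

In each frame, the candidates occupy a cyclic interval of length at most $kK^{k-1}W$, which we store. A wrong candidate shares fewer than $k$ meetings with the true schedule. The test in step 5 and a union bound over at most $mP^k$ tests complete the proof. □

**Note 1.** Let $n=1$ and $\log^2P\le m\le P$. Suppose each frame could append bits to a permanent log. Logging each slot's mark with probability $O(\log P/m)$ would record a large multiple of $\log P$ meetings of every periodic schedule, which is enough for detection. So $O(P\log P/m)$ bits per frame would suffice. Theorem 5.3 therefore cannot be proved by bounding the total communication between frames.

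**Note 2.** To interpret Theorem 5.2, think of $\rho$ as a bound on the expected number of true meetings held in memory at one time. In effect, the proof shows that evidence does not accumulate unless $k$ of them are held together. This has probability about $\rho^k$, and there are $m$ opportunities.

### 5.3 Longer streams

**THEOREM 5.5.** *Fix a bounded signal and let $n=1$. If $m=o(P)$, every one-pass algorithm that detects or finds periodic schedules uses $\Omega(P/(m^{2/3}\log P))$ bits. There is a constant $C$ such that $O(\log P)$ bits suffice for detection when $m\ge CP$.*

For the second statement, count the marked slots among the first $CP^2$. A chat raises the mean by at least $(q_1-q_0)(CP/2-1)$, while the standard deviation is at most $\sqrt C\,P/2$. We prove the first statement in Appendix B.

## 6. CONCLUSIONS AND FUTURE WORK

For $m$ between a power of $\log P$ and a small power of $P$, we determined the memory needed to find a buried periodic group, up to logarithms. In the same kind of range, a rotating schedule with $k$ unknown parameters stays hidden from $S$ bits of memory for about $(P/S)^k$ meetings.

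**Limitations:** The results are asymptotic, and the exponent $1/100$ is far from practical parameters. For $P^{1/100}<m=o(P)$ we leave a gap between $P/m^{2/3}$ and $P/m^{1/2}$. We do not determine the exact dependence on the number of passes, or on the signal strength when it tends to zero. Real timelines also have daily cycles and correlated bursts, which Algorithm 1 does not address.

## 7. REFERENCES

[1] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*, 2019.

[2] B. Bhattacharya, S. Ganguly, X. Shao, and Y. Zhao. Upper tail large deviations for arithmetic progressions in a random set. *IMRN*, 2020.

[3] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[4] J. Briët and S. Gopi. Gaussian width bounds with applications to arithmetic progressions in random settings. *IMRN*, 2020.

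[5] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 2016.

[6] J. Cook, K. Kenthapadi, and N. Mishra. Group chats on Twitter. In *WWW*, 2013.

[7] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

[8] W. Dai, S. Tessaro, and X. Zhang. Super-linear time-memory trade-offs for symmetric encryption. In *TCC*, 2020.

[9] F. Ergün, E. Grigorescu, E. Sadeqi Azer, and S. Zhou. Streaming periodicity with mismatches. In *RANDOM*, 2017.

[10] F. Ergün, H. Jowhari, and M. Sağlam. Periodicity in streams. In *RANDOM*, 2010.

[11] M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In *FOCS*, 2018.

[12] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[13] S. Garg, P. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. In *RANDOM*, 2020.

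[14] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *RANDOM*, 2009.

[15] N. Meinshausen, P. Bickel, and J. Rice. Efficient blind search: Optimal power of detection under computational cost constraints. *Annals of Applied Statistics*, 2009.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[17] H. Montgomery and R. Vaughan. The large sieve. *Mathematika*, 1973.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[19] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

[20] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[21] D. Staelin. Fast folding algorithm for detection of periodic pulse trains. *Proceedings of the IEEE*, 1969.

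# APPENDIX

## A. PROOF OF THEOREM 5.2

Throughout, $C$ denotes a quantity of the form $(2b)^{O_k(1)}$ that may change from line to line. We fix the random string and assume $\Delta\le1$, since otherwise there is nothing to prove. Put
$$s=\rho/\mu\ge2pS,\qquad B=e\,b^{k-1},\qquad L=\sum_{r=0}^{2k-1}e_r .$$
Thus $L(G)$ is the likelihood ratio with all terms of degree $2k$ or more removed. For a set $J$ of frames, write $G_J=(G_j)_{j\in J}$. The key estimate concerns a single summary of the stream.

**LEMMA A.1 (ONE SUMMARY).** *Let $M$ be any function of $X$ with at most $2^s$ values, and $J$ any set of frames. Then*
$$\mathbb E\big|\mathbb E[e_{2k}(G_J)\mid M,\ell]\big|+\mathbb E\operatorname{dist}\big(\mathbb E[L(G_J)\mid M,\ell],[0,B]\big)\le C(\rho^k+\Delta/m),\tag{2}$$
$$\mathbb E\big|\mathbb E[L(G_J)\mid M,\ell]-1\big|\le C\sqrt{\rho+\Delta}.\tag{3}$$

We first deduce the theorem, and then prove the lemma in §A.1 and §A.2.

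**PROOF OF THEOREM 5.2.** For $0\le j\le m$, let $V_j$ list the $p$ states at the ends of the passes, together with the $p$ states reached after $j$ frames of each pass. It takes at most $2^s$ values, and $V_m$ determines the final state.

The event $\{V_j=v\}$ is the intersection of a condition on $X_{\le j}$ and a condition on $X_{>j}$. So these two parts of the stream are independent given $V_j$. The earlier $V_i$ are functions of $(V_j,X_{\le j})$, and the later ones are functions of $(V_j,X_{>j})$. In particular, $(V_j)$ is a Markov chain under the background.

Fix $\ell$ and define
$$w_j(v,v')=\mathbb E[(1+G_j)\mathbf 1\{V_j=v'\}\mid V_{j-1}=v].$$
A possible path $(v_0,\dots,v_m)$ occurs exactly when each $X_j$ lies in a set determined by $(v_{j-1},v_j)$. Its probability under schedule $\ell$ is therefore
$$\Pr(V_0=v_0)\prod_jw_j(v_{j-1},v_j),\tag{4}$$
where $\Pr$ denotes background probability.

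*Approximate likelihood ratios.* Let $\alpha_j$ and $\beta_j$ be the points of $[0,B]$ nearest to $\mathbb E[L(G_{\le j})\mid V_j]$ and $\mathbb E[L(G_{>j})\mid V_j]$, respectively. They are functions of $V_j$, and $\alpha_0=\beta_m=1$. Put $Z_{j-1}=\mathbb E[(1+G_j)\beta_j\mid V_{j-1}]$ and
$$\varepsilon_j=\mathbb E\big|\mathbb E[(1+G_j)\alpha_{j-1}\mid V_j]-\alpha_j\big|+\mathbb E|Z_{j-1}-\beta_{j-1}| .$$

To bound $\varepsilon_j$ we use the identity
$$(1+G_j)L(G_{<j})=L(G_{\le j})+e_{2k}(G_{\le j})-e_{2k}(G_{<j}).$$
Take its conditional expectation given $V_j$. By conditional independence, $L(G_{<j})$ on the left can be replaced by $\mathbb E[L(G_{<j})\mid V_{j-1}]$.

On average over $\ell$, inequality (2) bounds the two terms of degree $2k$. It also bounds the cost of projecting onto $[0,B]$, since $0\le1+G_j\le b$. The same argument in reverse time applies to $\beta$. Hence
$$\mathbb E_\ell\,\varepsilon_j\le C(\rho^k+\Delta/m).\tag{5}$$

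*The errors add.* With several passes the matrices $w_j$ need not be stochastic, so they could amplify errors. We replace them by
$$Q_j(v,v')=\frac{w_j(v,v')\beta_j(v')}{\max\{Z_{j-1}(v),\beta_{j-1}(v)\}},$$
with $0/0=0$. These matrices are nonnegative with row sums at most one, so they do not increase the $\ell_1$ norm of a row vector.

Let $\gamma_j(v)=\Pr(V_j=v)\alpha_j(v)\beta_j(v)$. In the product $\gamma_{j-1}Q_j$, replace the factor $\beta_{j-1}/\max\{Z_{j-1},\beta_{j-1}\}$ by 1. This changes the product by at most $B\,\mathbb E(Z_{j-1}-\beta_{j-1})_+$ in $\ell_1$ norm. The resulting vector has entries
$$\Pr(V_j=v')\,\mathbb E[(1+G_j)\alpha_{j-1}\mid V_j=v']\,\beta_j(v').$$
It follows that $\|\gamma_{j-1}Q_j-\gamma_j\|_1\le B\varepsilon_j$, and so
$$\|\gamma_0Q_1\cdots Q_m-\gamma_m\|_1\le B\sum_j\varepsilon_j .$$

Along any path, $\gamma_0(v_0)\prod_jQ_j(v_{j-1},v_j)$ is at most (4), because each $\beta_{j-1}$ is divided by something at least as large and $\beta_m=1$. Thus $\gamma_0Q_1\cdots Q_m$ is entrywise at most the law of $V_m$ under $\ell$.

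Total variation distance is the sum of the positive parts of the differences between two laws. For $V_m$ it is therefore at most
$$\mathbb E|1-\alpha_m|+B\sum_j\varepsilon_j .$$
Average over $\ell$ and apply (3) and (5). □

### A.1 Results about random vectors

Let $c$ be a function from schedules to $[-1,1]$. Let $A$ be a set of at most $2k$ frames, and $j\in A$. Define the seminorm
$$[z]_{c,A,j}=\sup_f\Big|\mathbb E_\ell\,c(\ell)\,z(\ell_j)\prod_{i\in A\setminus j}f(\ell_i)\Big|,$$
where $f$ ranges over vectors with entries in $[-1,1]$. Put $\delta=\kappa^{3/2}N^{-1/(4k)}\sqrt{\ln N}$.

**LEMMA A.2.** *If $z$ has independent mean-zero entries in $[-1,1]$, then $\mathbb E[z]_{c,A,j}\le C\delta$.*

**PROOF.** By multilinearity we may restrict to $f$ with entries $\pm1$ on the at most $2kN$ relevant slots. The expression inside the absolute value is $\langle z,D_f\rangle$, where for $x$ in frame $j$,
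$$D_f(x)=\mathbb E_\ell\,c(\ell)\mathbf 1\{\ell_j=x\}\prod_{i\in A\setminus j}f(\ell_i).$$
Note that $|D_f(x)|\le\mu$.

Let $\eta=N^{-1/(2k)}$. Form $\tilde f$ by independently multiplying each entry of $f$ by $1/\eta$ with probability $\eta$, and by zero otherwise. Then $D_{\tilde f}(x)$ has mean $D_f(x)$.

Expand its variance over two independent schedules. A pair contributes only if both contain $x$ and they share a slot in another frame of $A$. This has probability at most $2k\mu\cdot\mu^2$, and the covariance is then at most $\eta^{1-2k}$ in absolute value. Hence
$$\mathbb E\|D_{\tilde f}-D_f\|_1\le N\sqrt{2k\mu^3\eta^{1-2k}}=\kappa^{3/2}\sqrt{2k\eta}.$$

By Markov's inequality, some realization $\tilde f$ has at most three times this error and at most $6k\eta N$ nonzero entries. There are at most $(4kN+1)^{6k\eta N}$ such realizations.

Group the sign vectors $f$ by their chosen $\tilde f$ and keep one representative from each group. Every $D_f$ is within $C\kappa^{3/2}\sqrt\eta$ of its representative's $D_{f'}$ in $\ell_1$ norm. Each $\langle z,D_{f'}\rangle$ is subgaussian with variance proxy $N\mu^2$. The expected maximum of their absolute values is at most $C\kappa\sqrt{\eta\ln N}$. □

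We also need a standard inequality. If $\mathcal E$ is an event and $u=\mathbb E[g\mid\mathcal E]$, then
$$\|u\|_2^2\le2b^2\ln(1/\Pr\mathcal E).\tag{6}$$
Indeed, Jensen's inequality and Hoeffding's lemma give
$$\|u\|_2^2/b^2\le\ln\mathbb E[e^{\langle u,g\rangle/b^2}\mid\mathcal E]\le\|u\|_2^2/(2b^2)+\ln(1/\Pr\mathcal E).$$

**LEMMA A.3 (REPLACING A SUMMARY BY MEANS).** *For $M$ as in Lemma A.1, there is a random vector $u$ with entries in $[-1,b-1]$, independent of $\ell$, with the following properties. Write $U_j=u(\ell_j)$.*

*(a) $\mathbb E\|u\|_2^{2r}\le Cs^r$ for $1\le r\le k$.*

*(b) $\mathbb E[u]_{1,A,j}\le C\delta$ for all $A$ and $j$ as above.*

*(c) Let $F$ be a multilinear polynomial of degree at most $2k$ with coefficients in $[-1,1]$. Let $\varphi$ be convex and 1-Lipschitz. Then*
$$\mathbb E\,\varphi\big(\mathbb E[F(G)\mid M,\ell]\big)\le\mathbb E\,\varphi(F(U))+C\Delta/m .$$

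**PROOF.** Let $\Omega$ contain each slot with probability $\omega=s/(mN)=\rho/(m\kappa)$, independently of everything else. Set $u=\mathbb E[g\mid M,\Omega,X_\Omega]$.

(a) The entries in $\Omega$ contribute at most $b^2|\Omega|$ to $\|u\|_2^2$, and $|\Omega|$ is binomial with mean $s\ge1$. Given $(\Omega,X_\Omega)$, let $\theta$ be the conditional probability of the observed value of $M$. By (6), the other entries contribute at most $2b^2\ln(1/\theta)$. Finally, $\Pr(\theta<2^{-s}e^{-t})\le e^{-t}$.

(b) By convexity, $\mathbb E[u]_{1,A,j}\le\mathbb E[g]_{1,A,j}$. Apply Lemma A.2.

(c) Let $c=c(\ell,M)\in[-1,1]$ be a subgradient of $\varphi$ at $\mathbb E[F(G)\mid M,\ell]$. The supporting line inequality gives
$$\mathbb E\,\varphi\big(\mathbb E[F(G)\mid M,\ell]\big)\le\mathbb E\,\varphi(F(U))+\mathbb E\,c\,(F(G)-F(U)).$$

Put $\tilde g=g\mathbf 1_\Omega/\omega$. Given $X$, the weight $c(\cdot,M)$ is fixed, and $g-\tilde g$ has independent mean-zero entries bounded by $b/\omega$. So Lemma A.2 gives $\mathbb E[g-\tilde g]_{c,A,j}\le C\delta/\omega$.

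Both $\tilde g$ and this seminorm are determined by $(M,\Omega,X_\Omega)$. By conditional Jensen, $u-\tilde g$ obeys the same bound. Hence $\mathbb E[g-u]_{c,A,j}\le C\delta/\omega$.

In each of the $O_k(m^{2k})$ monomials of $F$, replace $g$ by $u$ one frame at a time. The total error is at most $Cm^{2k}\delta/\omega\le C\Delta/m$. □

### A.2 Results about symmetric polynomials

For a real vector $U$, let $R(U)^2=(\sum_jU_j)^2+\sum_jU_j^2$. Assign each coordinate independently and uniformly to one of $k$ parts, and let $R_i$ be the value of $R$ on part $i$. Let $\Phi(U)$ be the average of $\prod_{i\le k}R_i^2$ over these assignments.

**LEMMA A.4.** *If $U$ has entries in $[-1,b-1]$, then*
$$|e_{2k}(U)|+\operatorname{dist}(L(U),[0,B])\le C\Phi(U),\qquad|L(U)-1|\le C(R(U)+\Phi(U)).$$

**PROOF.** Pad $U$ with zeros if necessary. Let $h_1\ge h_2\ge\cdots$ be the absolute values of its entries. Set aside the $k-1$ largest entries, and let $y$ and $\sigma$ be the sum and Euclidean norm of the rest. Put
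$$r=|y|+\sigma,\qquad\Psi=r^{k+1}\prod_{i<k}(h_i+r).$$

We first prove the first inequality with $\Psi$ in place of $\Phi$. If $r=0$, then $e_{2k}(U)=0$ and $L(U)=\prod_j(1+U_j)\in[0,B]$.

Otherwise, use $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. On the circle $|t|=1/r$ it gives $|\prod_j(1+tU_j)|\le e\prod_{i<k}(1+h_i/r)$. By Cauchy's estimate,
$$|e_d(U)|\le e\,r^{d-2k}\Psi\qquad(d\ge0).\tag{7}$$
In particular, $|e_{2k}(U)|\le e\Psi$.

If $r>1/2$, summing (7) over $d<2k$ gives $|L(U)|\le C\Psi$. If $r\le1/2$, summing over $d\ge2k$ shows that $L(U)$ is within $2e\Psi$ of $\prod_j(1+U_j)$. This product lies in $[0,b^{k-1}e^{y}]\subseteq[0,B]$.

Next we show that $\Psi\le C\Phi(U)$. With probability $k^{-k}$, the $i$-th largest entry goes to part $i$ for every $i\le k$. Condition on this event, so that $R_i\ge h_i\ge h_k$.

Let $y'$ and $\sigma'$ be the sum and norm of the entries other than the $k$ largest. Let $Y_i$ and $T_i$ be the sum and the sum of squares of those among them that go to part $i$. These have means $y'/k$ and $\sigma'^2/k$, and variances at most $\sigma'^2/k$ and $h_k^2\sigma'^2/k$. By Chebyshev's inequality, with probability at least $1/2$ we have, for all $i$,
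$$|Y_i-y'/k|\le2\sigma',\qquad|T_i-\sigma'^2/k|\le2h_k\sigma' .$$

The second bound gives $\sigma'^2/k\le R_i^2+2R_i\sigma'$, so $\sigma'\le3kR_i$. Since $|Y_i|\le2R_i$, the first bound then gives $|y'|\le CR_i$. As $r\le2h_k+|y'|+\sigma'$, we get $h_i+r\le CR_i$ for all $i\le k$. Hence
$$\Psi\le\prod_{i\le k}(h_i+r)^2\le C\Phi(U).$$

For the second inequality, Cauchy's estimate with no entries set aside gives $|e_d(U)|\le e(2R(U))^d$. This suffices if $R(U)\le1$. Otherwise use $|L(U)-1|\le B+\operatorname{dist}(L(U),[0,B])$. □

**PROOF OF LEMMA A.1.** Take $u$ from Lemma A.3 and fix a partition of $J$ into $k$ parts. Expand $\prod_iR_i^2$ using
$$R_i^2=2\sum_jU_j^2+\sum_{j\ne j'}U_jU_{j'},$$
where both sums run over part $i$.

Since the schedule is $(k,\mu)$-spread, the terms containing only squares have total expectation at most $2^k\mu^k\,\mathbb E\|u\|_2^{2k}$. By (a), this is at most $C\rho^k$.

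Each of the other $O_k(m^{2k})$ terms involves at most $2k$ frames, one of which appears to the first power. By (b), its expectation is at most $C\delta$. Thus
$$\mathbb E\,\Phi(U_J)\le C(\rho^k+\Delta/m),\qquad\text{and likewise}\qquad\mathbb E\,R(U_J)^2\le C(\rho+\Delta).$$

Now apply (c) three times: to $e_{2k}$ with $\varphi(x)=|x|$, to $L$ with $\varphi(x)=\operatorname{dist}(x,[0,B])$, and to $L$ with $\varphi(x)=|x-1|$. Lemma A.4 then gives (2) and (3). □

## B. PROOF OF THEOREM 5.5

We use the prime-period schedule from the proof of Theorem 5.3. The bound (1) remains valid for all $m\le P$. Constants $C$ now depend only on $b$. We need two published inequalities.

* **Large sieve [17].** Let $w$ be supported on $H$ consecutive integers, with $\hat w(\xi)=\sum_tw_te^{2\pi\mathrm it\xi}$. Then the sum of $|\hat w(h/q)|^2$ over reduced fractions $h/q\in(0,1]$ with $q\le Q$ is at most $(H+Q^2)\|w\|_2^2$.
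* **Vector Azuma inequality [18].** Suppose a martingale in a Hilbert space starts at zero and has at most $K$ increments, each of norm at most $d$. Then its final norm exceeds $t$ with probability at most $2e^{-t^2/(2Kd^2)}$.

Suppose that $S=o(P/(m^{2/3}\ln P))$ along some sequence of values of $P$. We show that the advantage tends to zero. Fix the random string and put
$$s=S+2\log_2P,\qquad\rho=s\ln P/P=o(m^{-2/3}),\qquad K=\lceil\rho^{-1/2}\rceil .$$

From each state, redirect every successor of background probability below $2^{-s}$ to the most likely successor. This changes the advantage by $O(m/P^2)$.

Cut the stream into blocks of $K$ frames, the last possibly shorter. The next lemma shows that a whole block reveals about as much as a single frame can.

**LEMMA B.1.** *Fix a block and the state in which it is entered. Let $\lambda$ be the likelihood ratio of its final state $M$, under schedule $\ell$ against the background. Then $\mathbb E(\sqrt\lambda-1)^2\le C(\rho+K/P)$.*

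**PROOF.** Number the frames of the block $1,\dots,K$; a shorter block is treated in the same way. Let $u_j$ be the conditional mean of $g$ on frame $j$, given the states before and after that frame. By (6), $\|u_j\|_2^2\le Cs$.

For fixed $\ell$, the variables $\xi_j=u_j(\ell_j)$ are martingale differences. The likelihood ratio of the first $j$ states is $\Lambda_j=\prod_{i\le j}(1+\xi_i)$.

Stop this martingale at the first time $T$ at which it exceeds $2b+1$, and let $D_j=\Lambda_{j\wedge T}-1$. Then $|D_j|\le C$. Define
$$\Gamma=\sum_j\mathbb E\,D_{j-1}^2\xi_j^2 .$$

*Bounding $\Gamma$.* Fix a slot $x$ in frame $j$. For $i<j$, the functions $\ell\mapsto\mathbf 1\{\ell_j=x\}D_i$ form a martingale with values in $L^2$ of the schedule distribution. Since the schedule is $(2,\mu)$-spread, its increments have squared norm at most $C\mu^2s$.

The vector Azuma inequality and a union bound over $x$ give
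$$\mathbb E\max_x\ \mathbb E_\ell\big[\mathbf 1\{\ell_j=x\}D_{j-1}^2\big]\le CK\mu^2s\ln P .$$
Multiply by $\|u_j\|_2^2\le Cs$, sum over $j$ and use (1). This yields $\Gamma\le C(K\rho)^2\le C\rho$.

*The nonlinear terms.* The difference $D_K-\sum_j\xi_j$ equals $\sum_j(\Lambda_{j-1}\mathbf 1\{j\le T\}-1)\xi_j$. Each coefficient is at most $|D_{j-1}|$ in absolute value, so the second moment of the difference is at most $\Gamma$.

Let $\psi(x)=(x-2b)_+^2$. A step from $\Lambda_{j-1}\le2$ leaves $\psi$ at zero. Any other step before stopping has $D_{j-1}>1$, and it raises the conditional mean of $\psi$ by at most $C$ times the conditional mean of $\xi_j^2$. Hence
$$\Pr(T\le K)\le\mathbb E\,\psi(\Lambda_{K\wedge T})\le C\Gamma .$$
By optional stopping,
$$\mathbb E|\Lambda_K-\Lambda_{K\wedge T}|\le2\,\mathbb E[\Lambda_T\mathbf 1\{T\le K\}]\le C\Gamma .$$

*The linear term.* Let $w=\mathbb E[g\mid M]$ on the block, and put $y=\mathbb E[\sum_j\xi_j\mid M,\ell]=\sum_{t\in\ell}w_t$. For a fixed period $\tau$, Parseval's identity shows that the average of $y^2$ over the phase is $\tau^{-2}\sum_{h=0}^{\tau-1}|\hat w(h/\tau)|^2$.

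Average over the primes $\tau$ and apply the large sieve with $H=KP\le P^2$ and $Q=2P$. This gives
$$\mathbb E_\ell\,y^2\le\hat w(0)^2/P^2+C\|w\|_2^2\ln P/P .$$
Jensen's inequality gives $\mathbb E\,\hat w(0)^2\le b^2KP$, and (6) gives $\mathbb E\|w\|_2^2\le Cs$. So $\mathbb E\,y^2\le C(K/P+\rho)$.

Since $\lambda=\mathbb E[\Lambda_K\mid M,\ell]$, these bounds let us write $\lambda-1=y_1+y_2$ with $\mathbb E\,y_1^2\le C(K/P+\rho)$ and $\mathbb E|y_2|\le C\rho$. Finally,
$$(\sqrt\lambda-1)^2\le\min\{(\lambda-1)^2,|\lambda-1|\}\le4y_1^2+2|y_2| .\qquad\square$$

To finish the proof of the theorem, let $\lambda_i$ be the conditional likelihood ratio of block $i$, and put $z_i=\sqrt{\lambda_i}-1$. Under the background, the state entering a block is independent of $\ell$. So Lemma B.1 gives
$$\sum_i\mathbb E\,z_i^2\le C(m/K+1)(\rho+K/P)\le C\big(m\rho^{3/2}+m/P+\rho+K/P\big)=o(1).$$

Each $\lambda_i$ has conditional mean one, so the variables $z_i+z_i^2/2$ have conditional mean zero. The sum of the conditional means of the $z_i$ therefore tends to zero in $L^1$. The remaining martingale part of $\sum_iz_i$ tends to zero in $L^2$.

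Thus both $\sum_iz_i$ and $\sum_iz_i^2$ tend to zero in probability, and $\prod_i\lambda_i\to1$ in probability. This product is the likelihood ratio of the sequence of states at the ends of the blocks. The advantage is at most $\mathbb E(1-\prod_i\lambda_i)_++O(m/P^2)=o(1)$. □
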